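# The Exact Saturation Order of the Dai–Yuan Method with Wolfe Steps for Compact Linear Ill-Posed Problems and Application to Some Hybrid Descent Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** With exact line searches and the discrepancy principle, the conjugate gradient method solves a linear ill-posed problem with the optimal error $O(\delta^{2\mu/(2\mu+1)})$, where $\delta$ is the noise level and $\mu$ is the smoothness of the solution. We determine what remains of this property under a Wolfe line search with constants $0<\sigma_1<1/2$ and $0<\sigma_2<1$. Put $\gamma=(1+\sigma_2)/(2\sigma_1)$. For every compact linear operator of infinite rank, the worst-case error of the Dai–Yuan method has the exact exponent $\min\{2\mu/(2\mu+1),\,2-\gamma\}$. Thus the method saturates, and for $\gamma>2$ its error can diverge as the noise vanishes. If consecutive singular values have bounded ratios, the Hestenes–Stiefel/Dai–Yuan hybrid loses order optimality at the same threshold, and the hybrid of Wang, Wang, Tian and Pang is order optimal for no $\mu$. A cap on the conjugate parameter restores the optimal order for all $\mu>0$ and all the above Wolfe constants. For $\mu\le1/2$, the order-optimal bounds extend locally to nonlinear problems with a range invariance condition and a Lipschitz gradient.

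**Keywords:** hybrid conjugate gradient method; Wolfe line search; ill-posed problem; discrepancy principle; order optimality; saturation

**MSC:** 65K05; 65J20; 90C26

## 1. Introduction

This paper concerns the least-squares problem

$$\min_x f(x)=\tfrac12\|F(x)-y^\delta\|^2, \tag{1}$$

where $F$ maps between real Hilbert spaces, $F(x^\dagger)=y$, and $\|y^\delta-y\|\le\delta$ with $\delta>0$. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $A=F'(x^\dagger)\neq0$. A conjugate gradient (CG) method for (1) takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{2}$$

The Fletcher–Reeves [1], Dai–Yuan (DY) [2] and Hestenes–Stiefel (HS) [3] parameters are

$$\beta^{FR}_{k+1}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta^{DY}_{k+1}=\frac{\|g_{k+1}\|^2}{\langle g_{k+1}-g_k,d_k\rangle},\qquad \beta^{HS}_{k+1}=h_k\beta^{DY}_{k+1}, \tag{3}$$

where $h_k=1-\langle g_{k+1},g_k\rangle/\|g_{k+1}\|^2$. The hybrid of Dai and Yuan [4] (HSDY) uses (2) with $\beta_{k+1}=\max\{0,\min\{\beta^{DY}_{k+1},\beta^{HS}_{k+1}\}\}$. Zhang and Zhou [5] combined hybrid parameters with the sufficient descent direction

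$$d_{k+1}=-\Big(1+\beta_{k+1}\frac{\langle g_{k+1},d_k\rangle}{\|g_{k+1}\|^2}\Big)g_{k+1}+\beta_{k+1}d_k. \tag{4}$$

The NMHSDY method of Wang, Wang, Tian and Pang [6] uses (4) with

$$\beta^N_{k+1}=\max\{0,\min\{\beta^{DY}_{k+1},\vartheta_k\beta^{HS}_{k+1}\}\},\qquad \vartheta_k=1-\frac{\langle g_{k+1},d_k\rangle^2}{\|g_{k+1}\|^2\|d_k\|^2},$$

where the factor $\vartheta_k$ comes from [7]. The step lengths $\alpha_k>0$ obey the Wolfe conditions

$$f_{k+1}\le f_k+\sigma_1\alpha_k\langle g_k,d_k\rangle,\qquad \langle g_{k+1},d_k\rangle\ge\sigma_2\langle g_k,d_k\rangle. \tag{5}$$

Throughout, $0<\sigma_1<1/2$ and $0<\sigma_2<1$, so the exact step is acceptable on a convex quadratic.

The authors of [6] prove $\liminf\|g_k\|=0$ for bounded level sets, under a restriction on $\beta^N_{k}/\beta^{DY}_{k}$. They then test stability on Hilbert matrices and apply the method to noisy images. For an ill-posed problem, however, a small gradient says little about the error $x_k-x^\dagger$. The question behind such experiments is how accurately $x^\dagger$ is recovered, uniformly in the conditioning.

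We use the standard formulation of this question [8]. Fix $\omega>1$, put $R_k=\|F(x_k)-y^\delta\|$, and stop by the discrepancy principle at

$$N=\min\{k:R_k\le\omega\delta\}. \tag{6}$$

Smoothness is measured by the source condition

$$x_0-x^\dagger=(A^*A)^\mu w,\qquad \|w\|\le E,\qquad \theta:=\frac{2\mu}{2\mu+1}. \tag{7}$$

For linear $F=A$, let $\mathcal E_\mu(\delta)$ be the supremum of $\|x_N-x^\dagger\|$ over all $\|w\|\le1$, all admissible data and all Wolfe steps. A method is *order optimal* for $\mu$ if $\mathcal E_\mu(\delta)=O(\delta^\theta)$ as $\delta\to0$. It *saturates* if further smoothness eventually stops improving the exponent.

Nemirovskii [9] proved that linear CG with exact steps is order optimal for every $\mu>0$; see also [10]. Tikhonov regularization with the discrepancy principle, in contrast, saturates at $\delta^{1/2}$ [8]. For nonlinear problems, Hanke, Neubauer and Scherzer [11] obtained optimal rates for the Landweber iteration when $\mu\le1/2$. Hanke [12] and Rieder [13] analyzed linear CG inside Newton methods. The momentum methods in [14,15] are regularizing, but their coefficients are designed to make the error decrease. Slow convergence of nonlinear CG on well-posed problems is studied in [16,17]. The proof in [9] relies on orthogonal polynomials, and Wolfe steps destroy the orthogonality. We know of no earlier determination of the rate in that case.

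The answer is governed by the number

$$\gamma=\frac{1+\sigma_2}{2\sigma_1}>1. \tag{8}$$

- For every compact linear $A$ of infinite rank, the exact error exponent of DY is $\min\{\theta,2-\gamma\}$ (Theorem 2).
- If, in addition, consecutive singular values have bounded ratios, then HSDY is order optimal for $0<\theta<2-\gamma$ and is not for $\theta>2-\gamma$. NMHSDY is then order optimal for no $\mu$ (Theorem 3).
- A capped version of NMHSDY is order optimal for every bounded linear $A$ and every $\mu>0$. For $\mu\le1/2$, the order-optimal bounds also hold locally for nonlinear $F$ under Assumptions 1 and 2 (Theorem 1).

Section 2 puts the methods in a common form and states the capped algorithm. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Motivation, Algorithm, and Normalized Directions

For a descent direction $d_k$, put

$$\pi_k=-\langle g_k,d_k\rangle,\qquad z_k=d_k/\pi_k,\qquad t_k=\alpha_k\pi_k,\qquad r_k=-\langle g_{k+1},z_k\rangle .$$

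Then $\langle g_k,z_k\rangle=-1$, and $r_k$ is the relative error of the line search. Conditions (5) become

$$\sigma_1t_k\le f_k-f_{k+1},\qquad r_k\le\sigma_2. \tag{9}$$

For linear $F$ we have

$$t_k=\frac{1-r_k}{\|Az_k\|^2},\qquad f_k-f_{k+1}=\frac{1+r_k}{2}\,t_k, \tag{10}$$

so (9) is equivalent to $2\sigma_1-1\le r_k\le\sigma_2$. Hence $\gamma$ is the ratio of the largest to the smallest admissible value of $1+r_k$.

**Lemma 1.** *Let $l=\beta_{k+1}/\beta^{DY}_{k+1}$. Consider Wolfe steps with direction (2) and $0\le l\le1$ at every step, or with direction (4) and $l\geq0$ at every step. As long as the gradients are nonzero, the directions are descent directions and*

$$x_{k+1}=x_k+t_kz_k,\qquad z_{k+1}=\tau_{k+1}z_k-m_{k+1}g_{k+1},\qquad m_{k+1}=\frac{1-\tau_{k+1}r_k}{\|g_{k+1}\|^2}, \tag{11}$$

*where*

$$\tau_{k+1}=\frac{l}{l+(1-l)(1-r_k)}\ \text{ for (2)},\qquad \tau_{k+1}=\frac{l}{1-r_k}=\frac{\beta_{k+1}}{\beta^{FR}_{k+1}}\ \text{ for (4)}. \tag{12}$$

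*Moreover, (11) implies*

$$\|z_{k+1}\|^2=\tau_{k+1}^2\|z_k\|^2+(1+\tau_{k+1}r_k)m_{k+1}. \tag{13}$$

**Proof.** If $\pi_k>0$, then $\beta^{DY}_{k+1}=\|g_{k+1}\|^2/((1-r_k)\pi_k)$. Direction (2) gives

$$\pi_{k+1}=\|g_{k+1}\|^2\,\frac{l+(1-l)(1-r_k)}{1-r_k}>0,$$

and direction (4) gives $\pi_{k+1}=\|g_{k+1}\|^2$. Put $\tau_{k+1}=\beta_{k+1}\pi_k/\pi_{k+1}$, which is (12). In both cases $z_{k+1}-\tau_{k+1}z_k$ is a multiple of $g_{k+1}$, and $\langle g_{k+1},z_{k+1}\rangle=-1$ determines that multiple. Squaring (11) gives (13). □

The upper bounds will need only the following condition, for some $p\ge0$:

$$0\le\tau_{k+1}\le(f_{k+1}/f_k)^p. \tag{14}$$

By (12), it holds with $p=0$ for DY, where $\tau_k\equiv1$, and for HSDY. It also holds with $p=0$ for those runs of NMHSDY that satisfy $l\le1-\sigma_2$, as assumed in [6] (Theorem 2). The next algorithm enforces it without extra evaluations.

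> **Algorithm 1.** Capped hybrid method.
>
> **Step 0.** Choose $x_0$ and $p\ge\gamma-1$. Put $d_0=-g_0$ and $k=0$.
>
> **Step 1.** If $R_k\le\omega\delta$, return $x_k$.
>
> **Step 2.** If $k\geq1$, form $d_k$ by (4) with $\beta_{k}=\min\{\beta^N_{k},(f_{k}/f_{k-1})^p\beta^{FR}_{k}\}$.
>
> **Step 3.** Take a Wolfe step $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

We shall use the notation $e_k=x_k-x^\dagger$, $\Delta_k=R_k^2-R_{k+1}^2$, and

$$M_0=m_0=\|g_0\|^{-2},\quad M_{k+1}=\tau_{k+1}M_k+m_{k+1},\quad \Lambda_k=\sum_{j<k}t_jM_j,\quad \Sigma_k=\sum_{j<k}\Delta_jM_j .$$

The number $\Lambda_k$ is the total weight of the gradients in $x_0-x_k$. It measures the amplification of noise.

## 3. Convergence Rates for Linear and Nonlinear Problems

We impose the range invariance condition of [11] and a Lipschitz condition.

**Assumption 1.** *For some $\kappa\ge0$, $F$ is continuously differentiable on $\mathbb B=\{x:\kappa\|x-x^\dagger\|<1\}$. On this set, $F'(x)=T_xA$ with bounded operators $T_x$ satisfying $\|T_x-I\|\le\kappa\|x-x^\dagger\|$.*

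**Assumption 2.** *The gradient of $f$ is $L$-Lipschitz on $\mathbb B$.*

Every bounded linear operator satisfies both, with $\kappa=0$ and $L=\|A\|^2$.

The following estimate replaces orthogonality. A recursion for the product of the direction with the error also appears in [15], where it is used to select the momentum coefficient.

**Lemma 2.** *Let (9), (11) and (14) hold. Then $\|z_k\|^2\le(1+\sigma_2)M_k$. If $\langle g_j,e_j\rangle\ge\nu R_j^2$ for all $j\le k$, where $0<\nu\le1$, then*

$$\nu R_k^2M_k\le\sqrt{2M_k}\,\|e_k\|+(\gamma-\nu)\sum_{j<k}(R_k/R_j)^{2p}\Delta_jM_j. \tag{15}$$

**Proof.** We have $0\le\tau_{j+1}\le1$ and $\tau_{j+1}r_j\le\sigma_2$. Thus $m_{j+1}>0$, and the first claim follows from (13). With (9), it gives $t_j\|z_j\|^2\le\gamma\Delta_jM_j$.

Put $P_j=\nu R_j^2M_j+\langle z_j,e_j\rangle$. Then $P_0\le0$, and for $j<k$,

$$\begin{aligned}P_{j+1}&=\tau_{j+1}\big(P_j-\nu\Delta_jM_j+t_j\|z_j\|^2\big)+m_{j+1}\big(\nu R_{j+1}^2-\langle g_{j+1},e_{j+1}\rangle\big)\\&\le\tau_{j+1}\big(P_j+(\gamma-\nu)\Delta_jM_j\big).\end{aligned}$$

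Iterate this inequality, and use $\tau_{j+1}\cdots\tau_k\le(R_k/R_j)^{2p}$ and $|\langle z_k,e_k\rangle|\le\sqrt{2M_k}\|e_k\|$. □

**Theorem 1.** *Let Assumptions 1 and 2 and condition (7) hold with $\mu>0$ and*

$$\theta<2+p-\gamma .$$

*If $\kappa>0$, assume also that $\mu\le1/2$. There are $c_0,C>0$, depending only on $\mu,p,\sigma_1,\sigma_2,\omega$, with the following property. If $\kappa\|A\|^{2\mu}E\le c_0$, then every run in $\mathbb B$ satisfying (9), (11) and (14) reaches the stopping index (6), and*

$$\|x_N-x^\dagger\|\le CE^{1-\theta}\delta^\theta,\qquad N\le CL(E/\delta)^{2/(2\mu+1)}. \tag{16}$$

*Before stopping, $g_k\ne0$, and a Wolfe step within $\mathbb B$ exists if $F$ is linear or $\sigma_1\le\sigma_2$.*

For Algorithm 1, the restriction $\theta<2+p-\gamma$ is automatic.

**Proof.** Rescale the two spaces so that $\|A\|=E=1$. Then $\|e_0\|\le1$ and $\kappa\le c_0<1$. Integrating Assumption 1 gives

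$$\|F(x_k)-y-Ae_k\|\le\tfrac\kappa2\|e_k\|\|Ae_k\|,$$

and hence $\|Ae_k\|\le2(R_k+\delta)$. When $R_k\ge\delta$, it follows that

$$\begin{gathered}g_k=A^*(Ae_k+n_k),\qquad \|n_k\|\le\delta+3\kappa\|e_k\|R_k,\\ \langle g_k,e_k\rangle\ge(1-6\kappa\|e_k\|)R_k^2-\delta R_k.\end{gathered} \tag{17}$$

The interpolation inequality gives $\|e_0\|\le\|Ae_0\|^\theta$, which settles the case $N=0$. Otherwise $\omega\delta<R_0\le2+\delta$, so $\delta$ and $R_0$ are bounded by a constant.

Let $B\ge4$ and $\Omega\ge\omega$ be constants to be chosen. Put $\bar R_k=\max\{R_k,\Omega\delta\}$, and let $N_1\le\infty$ be the first index with $R_k\le\Omega\delta$. We first prove

$$\|e_n\|\le B\bar R_n^\theta\qquad(n\le N_1). \tag{18}$$

This holds for $n=0$. Assume it for all indices below some $n\le N_1$. In Steps 1 and 2, $C$ is independent of $B$ and $\Omega$.

*Step 1. The weights.* Fix $\nu\in(0,1)$ with $\nu(2+p-\theta)>\gamma$. If $1/\Omega$ and $\kappa B$ are small, (17) gives $\langle g_k,e_k\rangle\ge\nu R_k^2$ for $k<n$. Let $K=\max_{k<n}M_kR_k^{4-2\theta}$. Comparison with an integral yields

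$$\sum_{j<k}(R_k/R_j)^{2p}\Delta_jM_j\le\frac{KR_k^{2\theta-2}}{1+p-\theta},\qquad \Sigma_k\le\frac{KR_k^{2\theta-2}}{1-\theta}.$$

At an index attaining $K$, inequality (15) therefore gives

$$\Big(\nu-\frac{\gamma-\nu}{1+p-\theta}\Big)K\le\sqrt{2K}\,B .$$

The bracket is positive, so $K\le CB^2$. Since $\Sigma_n\le\Sigma_{n-1}+R_{n-1}^2M_{n-1}$ and $R_{n-1}\ge\bar R_n$, we obtain

$$M_k\le CB^2R_k^{2\theta-4}\quad(k<n),\qquad 2\sigma_1\Lambda_k\le\Sigma_k\le CB^2\bar R_k^{2\theta-2}\quad(k\le n). \tag{19}$$

*Step 2. The error.* We use a spectral splitting, as in [9,10]. Let $\Pi$ be the spectral projector of $A^*A$ for $[0,\alpha]$, where $\sqrt\alpha=8\bar R_n^{1-\theta}/B$. Then

$$\|(I-\Pi)e_n\|\le\frac{\|Ae_n\|}{\sqrt\alpha}\le\frac B2\bar R_n^\theta,\qquad \|\Pi e_0\|\le\alpha^\mu\le C\bar R_n^\theta,\qquad \alpha\Lambda_n\le C .$$

Write $z_j=-\sum_{k\le j}m_{kj}g_k$ with $m_{kj}=m_k\tau_{k+1}\cdots\tau_j\geq0$, so that $\sum_km_{kj}=M_j$. By (17), $\|\Pi g_k\|\le\alpha\|\Pi e_k\|+\sqrt\alpha\|n_k\|$. Thus $U_j=\max_{k\le j}\|\Pi e_k\|$ satisfies

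$$U_{j+1}\le(1+\alpha t_jM_j)U_j+\sqrt\alpha\,t_j\sum_{k\le j}m_{kj}\|n_k\| .$$

With $\lambda_k=\sum_{j=k}^{n-1}t_jm_{kj}$, we get

$$\|\Pi e_n\|\le e^{\alpha\Lambda_n}\Big(\|\Pi e_0\|+\sqrt\alpha\sum_{k<n}\lambda_k\|n_k\|\Big). \tag{20}$$

The term $\delta$ in (17) contributes at most $\delta\Lambda_n\le CB^2\bar R_n^{2\theta-1}/\Omega$ to the last sum.

The other term is at most $3\kappa BR_k^{1+\theta}$ and occurs only when $\theta\le1/2$. For $i<n$, (9) and (19) give

$$\sum_{k\le i}\lambda_k\le\Lambda_i+M_i\sum_{j=i}^{n-1}t_j\le CB^2R_i^{2\theta-2}.$$

Group the indices $k<n$ according to $S/2<R_k\le S$, where $S=2^{-j}R_0$. A nonempty group has $S\ge\bar R_n$, so its contribution to $\sum\lambda_kR_k^{1+\theta}$ is at most

$$CB^2S^{3\theta-1}\le CB^2S^\theta\bar R_n^{2\theta-1}.$$

The numbers $S^\theta$ have a bounded sum. Altogether,

$$\|e_n\|\le B\bar R_n^\theta\Big(\frac12+\frac CB+\frac C\Omega+C\kappa B\Big).$$

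Choose $B$ and $\Omega$ large, and then $c_0$ small. This proves (18).

*Step 3. The remaining iterations.* Constants may now depend on $B$ and $\Omega$. Put $V_k=\|e_k\|^2+\delta^2\Sigma_k$. By (18) and (19), $V_{N_1}\le C\delta^{2\theta}$ if $N_1$ is finite.

Let $N_1\le k<N$, and suppose that $6\kappa\|e_j\|\le\nu_0:=(1-1/\omega)/2$ for all $j\le k$. By (17), Lemma 2 applies with $\nu=\nu_0$. Young's inequality and $R_k>\delta$ give $M_k\le CV_k/\delta^4$. Consequently,

$$V_{k+1}\le(1+C\Delta_k/\delta^2)^2V_k .$$

Since $\sum_{k\ge N_1}\Delta_k\le\Omega^2\delta^2$, we obtain $V_{k+1}\le C\delta^{2\theta}$. The constant is independent of $\kappa$, so the supposition propagates when $c_0$ is small. This proves the error bound.

*Step 4. Termination and existence of steps.* By (9) and Assumption 2,

$$1-\sigma_2\le Lt_j\|z_j\|^2\le L\gamma\Delta_jM_j .$$

Every index $k\le N$ therefore satisfies $k\le CL\Sigma_k\le CL\delta^{2\theta-2}$. Undoing the scaling gives (16).

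For $k<N$ we have shown that $\langle g_k,e_k\rangle>0$ and $\|e_k\|+R_k^2\|z_k\|\le C$. Thus $g_k\neq0$, and for small $c_0$ the segment $x_k+tz_k$, $0\le t\le f_k/\sigma_1$, lies in $\mathbb B$. On this interval, $f(x_k+tz_k)-f_k+\sigma_1t$ has a negative interior minimum. The minimizer satisfies (9) if $\sigma_1\le\sigma_2$. For linear $F$, the exact step satisfies (9). □

**Remark 1.** *For linear $F$ and $\|e_0\|\le1$, the same proof gives $\|e_N\|=O(\delta^{\theta'})$ for every $\theta'\le0$ with $\theta'<2+p-\gamma$, without a source condition. Indeed, (7) was used only to bound $\|e_0\|$ and $\|\Pi e_0\|$. Both are at most $1\le CR^{\theta'}$ whenever $R>0$ is bounded above. This covers $R=\delta$, and all $R=\bar R_n\le R_0$ in the induction when $N_1\ge1$.*

## 4. Worst-Case Performance

### 4.1. Performance on a Model Problem

Powell [16] observed that a CG method can keep taking short steps almost tangent to the level curves of a function of two variables. We steer such a motion around a thin ellipse, undershooting at its tips and overshooting along its sides. A third variable records the noise.

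Let $a>1$, $s\ge0$ and $A_0=\operatorname{diag}(a,a^{-1})$. Consider

$$A=\operatorname{diag}(A_0,s),\qquad x^\dagger=0,\qquad y^\delta=(0,0,\delta),\qquad x_0=(u_0,0).$$

By (10) and (11), the numbers $r_k$ and $\tau_{k+1}$ determine a run. We use two types.

- **Type I:** $\tau_{k+1}=1$ and $2\sigma_1-1<r_k<\sigma_2$, with $r_0\le0$.
- **Type II:** $\tau_{k+1}=1/(1-2r_k)$, with $0\le r_k\le\sigma_2/4$ and $r_k<\|g_{k+1}\|^2\|z_k\|^2$.

Type I runs are Wolfe runs of DY. Type II runs are auxiliary and will be imitated by NMHSDY. Both types allow exact steps, for which $r_k=0$ and $\tau_{k+1}=1$. In both, $m_k>0$, and (13) gives $M_k\le\|z_k\|^2/(2\sigma_1)$.

Write $x_k=(u_k,\xi_k)$, $z_k=(v_k,\zeta_k)$ and $g_k=(A_0^2u_k,-\eta_k)$, where $\eta_k=s(\delta-s\xi_k)$. As long as $s^2\Lambda_k\le1/2$, induction in (11) shows that

$$\tfrac12s\delta\Lambda_k\le\xi_k\le s\delta\Lambda_k,\qquad \tfrac12s\delta\le\eta_k\le s\delta,\qquad \tfrac12s\delta M_k\le\zeta_k\le s\delta M_k. \tag{21}$$

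Identify $\mathbb R^2$ with $\mathbb C$. Since $\langle g_k,z_k\rangle=-1$, we can write

$$A_0u_k=\rho_ke^{i\phi_k},\qquad A_0v_k=(-1+\eta_k\zeta_k+iq_k)\,e^{i\phi_k}/\rho_k. \tag{22}$$

Put $Q_k=\rho_k^2\|z_k\|^2$, $W(\phi)=(a^2-a^{-2})\sin\phi\cos\phi$, and

$$G(\phi)=a^2\cos^2\phi+a^{-2}\sin^2\phi=\|A_0e^{i\phi}\|^2=\|A_0^{-1}(ie^{i\phi})\|^2 .$$

Because $q_k=\det(A_0u_k,A_0v_k)$, recursion (11) gives

$$q_{k+1}=\tau_{k+1}q_k+m_{k+1}\rho_{k+1}^2W(\phi_{k+1}). \tag{23}$$

The first lemma shows that the tangential regime can be reached from the usual start $d_0=-g_0$.

**Lemma 3.** *Let $s=0$. For either type, there is $u_0$ from which finite runs of that type reach arbitrarily large values of $Q_k$.*

**Proof.** Up to scaling, the state is $(\phi,q)$. We mark the next state by a prime. From (10) and (22),

$$\rho'e^{i\phi'}=\rho e^{i\phi}\,\frac{r+iq}{1+iq},$$

so the next state depends smoothly on $(\phi,q,r)$ when $q\ne0$. Define

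$$J=Q+\langle z,x\rangle=q\,(qG(\phi)-W(\phi)).$$

Using (13), $\rho'^2=\rho^2-(1+r)t$ and $\langle g',x'\rangle=\rho'^2$, we find

$$J'=\tau J+\tau(\tau-1)\rho'^2\|z\|^2+\tau rD,\qquad D=m\rho'^2-t\|z\|^2. \tag{24}$$

An exact step has the following three properties.

1. By (23) and (24), $J=J'=G(\phi')qq'$. If $J>0$, the sign of $q$ is preserved, and $\phi$ turns in the corresponding direction by an angle in $(0,\pi/2)$.
2. The vector $A_0v$ is orthogonal to $e^{i\phi'}$. Hence $t\|z\|^2=\|z\|^2/\|Az\|^2=G(\phi')$ and $D=1/G(\phi')-G(\phi')$.
3. The number $D$ is the increment of $-\langle z,x\rangle$.

By (24), the derivative of $J'$ in $r$ at $r=0$ is $D$ for type I, and $D+2J+2\rho'^2\|z\|^2$ for type II.

Initially $J_0=0$. Choose $u_0$ off the axes, so that $q_0\neq0$, with $\|z_0\|>\|Az_0\|$ for type I and $\|z_0\|<\|Az_0\|$ for type II. A small $r_0<0$ in the first case, or a small $r_0>0$ in the second, gives $J_1>0$.

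Consider all continuations along which $J$ never decreases, and suppose that $J^*=\sup J$ is finite. The set $\{J_1\le J\le J^*\}$ is compact and avoids $q=0$. So some reachable states converge to a state with $J=J^*$. Follow exact steps from this limit state.

For type I, three consecutive angles are distinct modulo $\pi$, whereas $G=1$ has only two solutions modulo $\pi$. Thus some step has $D\ne0$. For type II, the partial sums of $D$ are bounded, so some step has $D>-2J^*$.

In either case, a small admissible change of that step gives $J>J^*$. By continuity, the same steps give $J>J^*$ from a nearby reachable state. This is a contradiction. Hence $J$ is unbounded, and so are $|q|$ and $Q$. □

Let $s>0$ again. For a small $\chi>0$, call the index $k$ *good* if

$$\max\{1/Q_k,\ s,\ s\delta\|z_k\|,\ s^2\Lambda_k\}\le\chi .$$

In the next lemma, $\sim$ and $o(\cdot)$ refer to $\chi\to0$, uniformly over good indices, with $a,\sigma_1,\sigma_2$ fixed.

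**Lemma 4.** *At a good index of either type, with $G=G(\phi_k)$, we have $\rho_{k+1}\sim\rho_k$ and*

$$t_k\sim\frac{(1-r_k)G}{\|z_k\|^2},\qquad \rho_k^2-\rho_{k+1}^2\sim(1+r_k)t_k,\qquad \|g_{k+1}\|^2\sim G\rho_k^2. \tag{25}$$

*Let $r(\cdot)$ be continuous and $2\pi$-periodic with values in $(2\sigma_1-1,\sigma_2)$, and put*

$$\Gamma=\int_0^{2\pi}(1+r)G^{-3/2}\,d\phi\Big/\int_0^{2\pi}(1+r)G^{1/2}\,d\phi .$$

*Given $\epsilon>0$, the following holds for small $\chi$. If all $k$ with $j\le k<n$ are good and have $r_k=r(\phi_k)$ and $\tau_{k+1}=1$, then*

$$\tfrac12(\rho_j/\rho_n)^{\Gamma-\epsilon}\le\|z_n\|/\|z_j\|\le2(\rho_j/\rho_n)^{\Gamma+\epsilon}. \tag{26}$$

**Proof.** By (21) and goodness, $\zeta_k=o(\|z_k\|)$, $\eta_k\zeta_k=o(1)$ and $s\delta=o(\rho_k)$. Then (22) gives $q_k^2\sim Q_k/G$ and $\|Az_k\|^2\sim\|A_0v_k\|^2\sim q_k^2/\rho_k^2$. With (10), this proves the first relation in (25).

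Taking the modulus and argument of $A_0u_k+t_kA_0v_k$ gives the second relation, together with

$$\rho_{k+1}\sim\rho_k,\qquad \phi_{k+1}-\phi_k\sim(1-r_k)/q_k .$$

Since $t_kM_k=O(1)$, we have $\eta_{k+1}=\eta_k-s^2t_k\zeta_k=O(s\delta)$. This proves the third relation.

Now let $\tau_{k+1}=1$. By (23), $q_{k+1}=q_k+O(1)$, so the angle moves monotonically. From (13) and (25),

$$\ln\frac{\|z_{k+1}\|^2}{\|z_k\|^2}\sim\frac{(1+r_k)G^{-3/2}}{\sqrt{Q_k}}\,|\phi_{k+1}-\phi_k|,\qquad \ln\frac{\rho_k^2}{\rho_{k+1}^2}\sim\frac{(1+r_k)G^{1/2}}{\sqrt{Q_k}}\,|\phi_{k+1}-\phi_k| .$$

During one turn, $Q_k$ therefore changes by a factor $1+o(1)$. The two sums over a full turn are Riemann sums, and their ratio is $\Gamma+o(1)$. Over the final incomplete turn, both sums are $o(1)$. Adding the turns proves (26). □

**Lemma 5.** *Let $N$ be given by (6).*

*(i) Let $1<\gamma'<\gamma$. For every sufficiently large $a$, there are $u_0$ and $c>0$ such that, for all small $\delta$ and $s=\delta^{\gamma-1}$, some type I run has $\xi_N\ge c\,\delta^{2+\gamma-2\gamma'}$.*

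*(ii) For every $a>1$, there are $u_0$ and $\delta,c>0$ such that, for all small $s>0$, some type II run has $\xi_N\ge c\,s^{-1/2}$.*

**Proof.** (i) As $a\to\infty$, $a^{-1}G^{1/2}\to|\cos\phi|$ uniformly. On $(0,\pi)$, the substitution $x=a^2\cot\phi$ turns $a^{-1}G^{-3/2}|d\phi|$ into

$$(1+x^2)^{-3/2}(1+x^2/a^4)^{1/2}\,dx.$$

By dominated convergence and periodicity, this measure tends to point masses of size $2$ at $\pm\pi/2$.

Choose $r(\cdot)$ close to $\sigma_2$ at these two points, and close to $2\sigma_1-1$ outside small neighborhoods of them. Then $\gamma'<\Gamma<\gamma$ for all large $a$. Fix such an $a$, and fix $\epsilon$ with $\gamma'<\Gamma-\epsilon$ and $\gamma'':=\Gamma+\epsilon<\gamma$. Take $\chi$ so small that (26) holds and the equivalences in Lemma 4 hold within a factor of $2$.

Lemma 3 gives a run with $s=0$ and $Q_{k_0}>4/\chi$. For small $s$, use the same $r_0,\dots,r_{k_0-1}$. By continuity, $Q_{k_0}>4/\chi$ still holds, and $\rho_{k_0}$, $\|z_{k_0}\|$ and $\Lambda_{k_0}$ have positive limits. Continue with $r_k=r(\phi_k)$.

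Suppose that $k_0,\dots,n-1$ are good and $n\le N$. By (21), $R_{n-1}^2\le\rho_{n-1}^2+\delta^2$, so $\rho_n\ge\rho_{n-1}/2\ge c\delta$. For $k_0\le k\le n$, (26) gives

$$Q_k\ge Q_{k_0}/4,\qquad c\rho_k^{-\gamma'}\le\|z_k\|\le C\rho_k^{-\gamma''}.$$

By (25),

$$\Lambda_n\le C+C\sum_{k=k_0}^{n-1}(\rho_k^2-\rho_{k+1}^2)\rho_k^{-2\gamma''}\le C\delta^{2-2\gamma''}.$$

Both $s\delta\|z_n\|$ and $s^2\Lambda_n$ are thus $O(\delta^{\gamma-\gamma''})$, so $n$ is good when $\delta$ is small. Each step lowers $\rho_k^2$ by at least $c\delta^{2\gamma''}$, so $N$ is finite.

Since $\rho_N\le\omega\delta$ and $\rho_{k+1}\ge\rho_k/2$, the steps $k<N$ with $\rho_k\le4\omega\delta$ have $\sum t_k\ge c\delta^2$. For these steps, $M_k\ge\|z_k\|^2/2\ge c\delta^{-2\gamma'}$. The claim follows from (21).

(ii) Take $r(\cdot)\equiv0$, $\epsilon=\Gamma/2$ and a corresponding small $\chi$. Start as above, with a type II run and a large fixed $Q_{k_0}$. Fix $\delta$ as a small multiple of the value of $\rho_{k_0}$ at $s=0$. Use $r_k=\sigma_2/4$ until the first index $k_1$ with $\|z_{k_1}\|\ge s^{-3/4}$. Use exact steps afterwards. We again assume inductively that the indices so far are good.

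Before $k_1$, (13) and (25) show that $\|z_k\|$ grows at each step by a factor between $1/(1-\sigma_2/2)$ and a constant. Also $\rho_k^2-\rho_{k+1}^2\le C/\|z_k\|^2$. Summing the geometric series gives

$$\rho_k^2\ge\rho_{k_0}^2(1-C/Q_{k_0})\ge\rho_{k_0}^2/4 .$$

Hence $Q_k\ge Q_{k_0}/4$. The last condition of type II holds because $\|g_{k+1}\|^2\|z_k\|^2\sim GQ_k$.

From $k_1$ until stopping, $\rho_k\ge c\delta$. By (26), $\|z_k\|$ stays between constant multiples of $s^{-3/4}$. In both phases, $\Lambda_k\le Cs^{-3/2}$ because $\sum t_k$ is bounded. Thus goodness propagates for small $s$, and the run stops as in (i).

If $\delta/\rho_{k_0}$ was chosen small enough, (26) gives $\|z_k\|\ge2\|z_{k_1}\|$ once $\rho_k\le4\omega\delta$. For these steps, (13) yields

$$M_k\ge\|z_k\|^2-\|z_{k_1}\|^2\ge s^{-3/2}.$$

They have $\sum t_k\ge c\delta^2$, so (21) gives $\xi_N\ge cs^{-1/2}$. □

### 4.2. Saturation of the Dai–Yuan Method

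**Theorem 2.** *Let $A$ be a compact linear operator of infinite rank, and consider DY with (5) and (6). For every $\epsilon>0$, there are an initial error $x_0-x^\dagger$ in the span of two singular vectors, noise levels $\delta_j\to0$, admissible data and Wolfe steps such that*

$$\|x_N-x^\dagger\|\ge\delta_j^{\,2-\gamma+\epsilon}.$$

*Moreover, for every $\mu>0$,*

$$\sup\{\theta':\mathcal E_\mu(\delta)=O(\delta^{\theta'})\}=\min\Big\{\frac{2\mu}{2\mu+1},\ 2-\frac{1+\sigma_2}{2\sigma_1}\Big\}. \tag{27}$$

**Proof.** Choose $\gamma'\in(1,\gamma)$ with $2(\gamma-\gamma')<\epsilon$. Choose two singular values whose ratio $a^2$ is large enough for Lemma 5(i). Dividing $A$, $y^\delta$ and $\delta$ by their geometric mean does not change the runs. Let $s$ range over the small singular values of the scaled operator. The iteration remains in the span of the three singular vectors involved, so Lemma 5(i) proves the first claim.

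This initial error satisfies (7) for every $\mu$. Hence the left side of (27) is at most $2-\gamma$. It is also at most $\theta$. To see this, let $w$ be a unit singular vector with singular value $s_j$, and take $y^\delta=y$ and $\delta=s_j^{2\mu+1}$. Then $N=0$ and the error is $\delta^\theta$.

The reverse inequality follows from Theorem 1 with $p=0$, applied with a smaller $\mu$ if necessary, and from Remark 1 when $\gamma\ge2$. □

**Remark 2.** *For linear problems, the strong Wolfe bound $|r_k|\le\sigma$ corresponds to $\sigma_1=(1-\sigma)/2$ and $\sigma_2=\sigma$. In Theorem 2, order optimality then holds for*

$$0<\mu<\frac{1-3\sigma}{4\sigma}$$

*and fails above this value. For $\sigma=0.1$, the threshold is $7/4$ and the saturation exponent is $7/9$. For $\sigma>1/3$, the error can diverge. The constants $\sigma_1=0.2$ and $\sigma_2=0.85$ used in [6] give $2-\gamma=-21/8$.*

### 4.3. Application to the Hybrid Methods

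The HS parameter is small after a short step, so one might expect hybrids to escape the motion above. A single additional large singular value defeats this safeguard.

**Lemma 6.** *Let $x_0,\dots,x_N$ be a model run with nonzero gradients, either of type I or of type II with all $r_k>0$. Let diagonal matrices $A_\varepsilon$ tend to the model matrix as $\varepsilon\to0$. For small $\varepsilon$, the problem with matrix $\tilde A=\operatorname{diag}(A_\varepsilon,\varepsilon^{-2})$ and data $(y^\delta,0)$ has a Wolfe run $\tilde x_0,\dots,\tilde x_{2N}$ with the following properties.*

- *It is a run of HSDY for type I, and of NMHSDY for type II.*
- *It starts at $\tilde x_0=(x_0,o(1))$.*
- *For $k\geq1$, both $\tilde x_{2k-1}$ and $\tilde x_{2k}$ tend to $(x_k,0)$, and their residual norms tend to $R_k$.*

**Proof.** For type I, we construct a DY run and check at the end that it is an HSDY run. For type II, we use NMHSDY directly. We maintain the following properties at index $2k$.

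- The first three coordinates of $\tilde x_{2k}$ and $\tilde z_{2k}$ tend to $x_k$ and $z_k$.
- The last coordinates of $\tilde g_{2k}$ and $\tilde z_{2k}$ are $\varepsilon(b_k+o(1))$ and $\varepsilon^3(c_k+o(1))$, with $c_k>0$.

To start, choose the last coordinate of $\tilde g_0$ to be $-\varepsilon^3\|g_0\|^2$. Then $b_0=0$ and $c_0=1$.

*A long step.* Take the step with error $r_k$. Its normalized length tends to $t_k$, and the last gradient coordinate becomes $(t_kc_k+o(1))/\varepsilon$. Thus $h$ and $\vartheta$ tend to $1$. By (12), the factor $\tau$ tends to $\tau^*=1$ for type I and to $\tau^*=1/(1-r_k)$ for type II.

Put $r^*=\tau^*r_k$, which lies in $(2\sigma_1-1,\sigma_2)$. The first three coordinates of the new direction tend to $\tau^*z_k$, and its last coordinate is

$$-\varepsilon\,\frac{1-r^*+o(1)}{t_kc_k}.$$

*A short step.* For $b$ in a compact interval, take the step that changes the last gradient coordinate to $\varepsilon b$. Its normalized length is positive and $O(\varepsilon^2)$. By (10), its error tends to $r^*$, so it is a Wolfe step. Uniformly in $b$, the new gradient tends to $(g_{k+1},0)$, and

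$$h\to-\frac{t_kc_kb}{\|g_{k+1}\|^2},\qquad \vartheta\to1-\frac{r_k^2}{\|g_{k+1}\|^2\|z_k\|^2}.$$

Suppose that $l=1$ is used in the next direction. Its factor $\tau$ tends to $\tau^{**}=1$ for type I and to $\tau^{**}=1/(1-r^*)$ for type II. In both cases $\tau^*\tau^{**}=\tau_{k+1}$. The first three coordinates of the direction therefore tend to $z_{k+1}$. Its last coordinate, divided by $\varepsilon$, tends uniformly to

$$-\frac{\tau^{**}(1-r^*)}{t_kc_k}-m_{k+1}b .$$

Let $b_{k+1}<0$ be the zero of this affine function. For any prescribed $c_{k+1}>0$, the intermediate value theorem gives $b\to b_{k+1}$ for which the last direction coordinate equals $\varepsilon^3c_{k+1}$. This continues the induction.

*The choice $l=1$ for type II.* At $b=b_{k+1}$, the limit of $h$ is $1/(1-\tau_{k+1}r_k)$. The limit of $\vartheta$ exceeds $1-r_k>1-\tau_{k+1}r_k$. Thus $\vartheta h>1$ for small $\varepsilon$, and NMHSDY selects $l=1$ after the short step.

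*The choice $l=1$ for type I.* HSDY selects $l=1$ whenever consecutive gradients have a nonpositive inner product. For the first step, this product is $r_0\|\tilde g_0\|^2\le0$. For the later long steps,

$$\langle\tilde g_{2k+1},\tilde g_{2k}\rangle\to\langle g_{k+1},g_k\rangle+t_kc_kb_k .$$

For any DY step on a quadratic, (11) gives

$$m_{j+1}\langle g_{j+1},g_j\rangle=\langle z_{j+1},g_{j+1}-g_j\rangle=t_j\langle Az_{j+1},Az_j\rangle .$$

So for a short step, the relevant sign is that of

$$\langle\tilde A\tilde z_{2k+2},\tilde A\tilde z_{2k+1}\rangle\to\langle Az_{k+1},Az_k\rangle-\frac{(1-r_k)c_{k+1}}{t_kc_k}.$$

Each $c_{k+1}$ is chosen after $b_{k+1}<0$ is known. Taking it large makes all these limits negative.

Finally, the last gradient coordinate is always $O(\varepsilon^{-1})$. The last coordinates of the iterate and the residual are therefore $O(\varepsilon^3)$ and $O(\varepsilon)$. □

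**Theorem 3.** *Let $A$ be compact and linear, with singular values $s_1\ge s_2\ge\dots>0$ satisfying $\inf_js_{j+1}/s_j>0$. Use (5) and (6), and let $\mu\ge0$.*

*(i) HSDY is order optimal if $0<\theta<2-\gamma$. If $\theta>2-\gamma$, then $\limsup_{\delta\to0}\delta^{-\theta}\mathcal E_\mu(\delta)=\infty$.*

*(ii) For NMHSDY, $\limsup_{\delta\to0}\delta^{-\theta}\mathcal E_\mu(\delta)=\infty$ for every $\mu\ge0$. In particular, the final error can exceed the initial error by an arbitrarily large factor.*

**Proof.** The positive statement follows from Theorem 1. For the negative statement in (i), choose $\gamma'\in(1,\gamma)$ with $2+\gamma-2\gamma'<\theta$.

By hypothesis, there is $b\in(0,1)$ such that every interval $[bx,x]\subset(0,s_1]$ contains a singular value. Passing to a subsequence, we find pairs of singular values with geometric means $\lambda_n\to0$ and ratios tending to $a^2$, where $a$ is as large as Lemma 5 requires. Fix the corresponding $u_0$.

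In the same way, for arbitrarily small $s>0$, we find third singular values whose quotients by $\lambda_n$ tend to $s$ along a further subsequence. The model matrix is then a limit of restrictions of $A/\lambda_n$. This operator also has the singular value $\varepsilon_n^{-2}:=s_1/\lambda_n\to\infty$.

Take the run of Lemma 5(i) for HSDY, or of Lemma 5(ii) for NMHSDY. Keep the data, and increase the noise bound to some $\delta'\in(\delta,2\delta)$ with $R_{N-1}>\omega\delta'>R_N$. For type II, replace each zero $r_k$ by a sufficiently small positive number. This preserves the strict inequalities and at least half of $\xi_N$.

For large $n$, the runs supplied by Lemma 6 stop at index $2N-1$. Their source elements satisfy $\|w\|\to\|A_0^{-2\mu}u_0\|$, a limit independent of $s$. The quotient

$$\frac{\|\tilde x_{2N-1}-x^\dagger\|}{\|w\|^{1-\theta}(\delta')^{\theta}}$$

is therefore eventually at least $c\,\delta^{2+\gamma-2\gamma'-\theta}$ in case (i), where $\delta=s^{1/(\gamma-1)}$, and at least $c\,s^{-1/2}$ in case (ii). Both bounds tend to infinity as $s\to0$.

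The quotient is unchanged when we scale back to $A$ and normalize $\|w\|=1$. For fixed $s$, the resulting noise level is $O(\lambda_n^{2\mu+1})$ and tends to zero. This proves both negative statements. □

**Remark 3.** *Theorem 3 covers singular values $j^{-c}$ and $e^{-cj}$ with $c>0$. It does not contradict the convergence of gradients proved in [6]. It shows that the restriction $l\le1-\sigma_2$ made there matters for accuracy: runs that obey it satisfy (16) whenever $0<\theta<2-\gamma$, while unrestricted runs satisfy no such bound.*

## 5. Conclusions

On compact linear ill-posed problems, Wolfe steps make the Dai–Yuan method saturate at the exact exponent $2-(1+\sigma_2)/(2\sigma_1)$. When consecutive singular values have bounded ratios, hybridization with the HS parameter does not move the threshold for order optimality, and unrestricted NMHSDY has no optimal range. Capping its parameter by $(f_{k+1}/f_k)^{\gamma-1}\beta^{FR}_{k+1}$ restores the optimal order for every $\mu>0$ on linear problems. It does so locally, for $\mu\le1/2$, on nonlinear problems satisfying Assumptions 1 and 2.

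The lower bounds concern the worst admissible steps, and a particular line search routine may do better. The iteration bound in (16) has the order of the Landweber iteration, so no acceleration is claimed. Order optimality at the endpoint $\theta=2-\gamma$ and the exact exponent of HSDY above it are not determined here.
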